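# An Additive Approximation Scheme, Uniform in the Rank, for Non-Negative Matrix Factorization with Max-Sparsity Constraints on Both Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Euclidean non-negative matrix factorization (NMF) of an $m\times n$ matrix $V$ when Hoyer's sparseness of each factor is confined to an interval or prescribed exactly. Suppose that both upper bounds are smaller than one, and put $\kappa=(1-s_w^{\max})^{-2}(1-s_h^{\max})^{-2}$. We show that $\lceil\kappa/\delta\rceil$ basis functions come within $\delta\|V\|_F^2$ of the squared error attainable with any number of them. This leads to a deterministic algorithm that satisfies all constraints exactly and reaches the global optimum up to $\delta\|V\|_F^2$. For fixed bounds and fixed $\delta$, it needs one singular value decomposition and $(m+n)\operatorname{polylog}(m+n)$ further operations, whatever the rank. For fixed intervals of positive length the condition is also necessary: if either upper bound equals one, no polynomial-time scheme of this kind exists unless P = NP. Our running time is exponential in a polynomial in $\kappa/\delta$. Under the gap exponential time hypothesis, no running time subexponential in $\kappa/\delta$ is possible.

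**Keywords:** non-negative matrix factorization, sparsity, reverse-convex constraints, global optimization, approximation schemes

## 1. Introduction

Non-negative matrix factorization approximates a data matrix $V$ by a product $WH$ of non-negative matrices with inner dimension $r$ (Paatero and Tapper, 1994; Lee and Seung, 1999). To control the features it produces, Hoyer (2004) prescribed the ratio of the $\ell_1$- and $\ell_2$-norms of the columns of $W$ and the rows of $H$. Heiler and Schnörr (2006) replaced these equalities by intervals. They observed that the upper bound on sparseness defines a second order cone, while the lower bound removes one. Their algorithms solve sequences of cone programs and aim at local optima, because the global method of Tuy (1987) is costly and does not readily handle many reverse-convex constraints. Later methods, such as that of Potluru et al. (2013), are local as well.

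Without sparsity constraints, more is known about global optima. NMF is NP-hard (Vavasis, 2009), even for $r=2$ (Vandaele, 2026). For fixed $r$, exact factorizations can be found in polynomial time (Arora et al., 2012; Moitra, 2016). If a factorization with relative error $\varepsilon$ exists, one with relative error $O(r^{1/4}\sqrt\varepsilon)$ can be computed (Arora et al., 2012). Approximation schemes exist for the orthogonal and projective variants (Asteris et al., 2015; Bhaskara et al., 2025). All of these algorithms take time at least exponential in $r$. For the sparsity-constrained problem we know of no earlier approximation scheme, even at fixed rank.

One might expect the constraints to add to this difficulty. We show that, for approximation up to a fixed fraction of $\|V\|_F^2$, they can remove it. The cause is the pair of max-sparsity constraints, which Heiler and Schnörr regarded as the less important ones in applications. With $\kappa$ as in the abstract, our results are the following.

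1. **Saturation** (Theorem 1). If both upper bounds are smaller than one, $r$ basis functions explain at least a fraction $r/(r+\kappa-1)$ of the energy that any number can explain. The benchmark is a convex problem with neither a rank bound nor reverse-convex constraints.
2. **Global optimization** (Theorem 6). For arbitrary bounds, we compute feasible factors with squared error at most $(1+\varepsilon)\,\mathrm{OPT}+\delta\|V\|_F^2$. The running time depends on $r$ only through $\min\{r,\lceil4\kappa/\delta\rceil\}$. In particular, Hoyer's original problem, with any two fixed sparseness levels smaller than one, has a polynomial-time additive approximation scheme for unbounded rank.
3. **Dichotomy** (Theorem 12). Assume P ≠ NP. For fixed intervals of positive length, such a scheme exists if and only if both upper bounds are smaller than one. The additive term cannot be dropped.
4. **The role of $\kappa/\delta$** (Theorem 13). In the worst case, the rank $\kappa/\delta$ is needed up to a constant factor. Under the gap exponential time hypothesis (Gap-ETH), the running time cannot be subexponential in $\kappa/\delta$.

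These are complexity results. The constants in our algorithms are too large for practical use, and we report no experiments.

**Organization.** Section 2 states the problem. Section 3 proves the saturation theorem. Section 4 develops the algorithms, and Section 5 the lower bounds. Section 6 concludes.

**Notation.** The all-ones vector is $e$, and $e_i$ is the $i$-th unit vector. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|_F$ is the Frobenius norm and $\|A\|_2$ the spectral norm. The positive and negative parts of a vector $p$ are $p^+,p^-\ge0$. Inequalities between vectors or matrices hold entry by entry.

## 2. The Sparsity-Constrained NMF Problem

In this section we state the problem and rewrite it in terms of the product $WH$.

### 2.1 Problem Statement

The sparseness of a non-zero vector $x\in\mathbb R^n_+$ is

$$\operatorname{sp}(x)=\frac{\sqrt n-\|x\|_1/\|x\|_2}{\sqrt n-1}\in[0,1].$$

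Thus $\operatorname{sp}(x)=s$ exactly when $\|x\|_1/\|x\|_2$ equals

$$c_{n,s}:=(1-s)\sqrt n+s. \tag{1}$$

Given $V\in\mathbb R_+^{m\times n}$, the problem of Heiler and Schnörr (2006) is

$$\begin{aligned}\min_{W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}}\ &\|V-WH\|_F^2\\ \text{s.t.}\quad & s_w^{\min}\le \operatorname{sp}(W_{\bullet j})\le s_w^{\max},\\ & s_h^{\min}\le \operatorname{sp}(H_{j\bullet})\le s_h^{\max},\qquad j=1,\dots,r.\end{aligned}\tag{2}$$

Hoyer's problem is the case in which both intervals are points. We define

$$\kappa:=(1-s_w^{\max})^{-2}(1-s_h^{\max})^{-2}\in[1,\infty].$$

### 2.2 Feasible Products

Let

$$U_w:=\{u\in\mathbb R^m_+ \mid \|u\|_2=1,\ c_{m,s_w^{\max}}\le\|u\|_1\le c_{m,s_w^{\min}}\},$$

and define $U_h\subset\mathbb R^n_+$ in the same way. An *atom* is a matrix $uv^\top$ with $u\in U_w$ and $v\in U_h$. Put

$$K_r:=\Big\{\sum_{j=1}^r a_ju_jv_j^\top \ \Big|\ a_j\ge0,\ u_j\in U_w,\ v_j\in U_h\Big\},\qquad K_\infty:=\bigcup_rK_r .$$

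Atoms have unit norm and non-negative inner products. Hence every such representation of a matrix $X$ satisfies

$$\sum_j a_j^2\le\|X\|_F^2, \tag{3}$$

an inequality also used by Fawzi and Parrilo (2015). It follows that each cone $K_r$ is closed. By Carathéodory's theorem $K_\infty=K_{mn}$, so $K_\infty$ is a closed convex cone.

The non-zero members of $K_r$ are exactly the products $WH$ feasible for (2), since missing terms can be supplied by splitting one term into several copies. If $V\neq0$, some atom has a positive inner product with $V$, because $U_w$ and $U_h$ are invariant under permutations. A suitable multiple of that atom is better than $X=0$. We may therefore work with $K_r$, and we write

$$f(X):=\|V-X\|_F^2,\qquad f_r:=\min_{X\in K_r}f(X),\qquad g_r:=\|V\|_F^2-f_r .$$

Here $f_r$ is the optimal value of (2), and $g_r$ is the *explained energy*. A minimizer $X$ cannot be improved by scaling, so

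$$\langle V,X\rangle=\|X\|_F^2=g_r . \tag{4}$$

We call $X\in K_r$ *$\delta$-optimal* if $f(X)\le f_r+\delta\|V\|_F^2$. An *additive approximation scheme* finds a $\delta$-optimal solution in polynomial time for each fixed $\delta>0$, with $r$ part of the input.

### 2.3 Assumptions

We use the following conventions.

1. We have $m,n\ge2$ and $V\ne0$. The intervals in (2) may be points unless stated otherwise.
2. Operation counts refer to real arithmetic with comparisons and square roots. Singular value decompositions (SVDs) are counted separately. Remark 7 treats finite precision.
3. An algorithm lists only the distinct terms of its solution. Writing out repeated columns is not counted.

## 3. Sparsity Constraints and Rank Saturation

In this section we show that the max-sparsity constraints limit the number of useful basis functions. Every atom is correlated with $ee^\top$, and non-negative terms cannot cancel. This bounds the total weight of any representation, whatever its length. Maurey's sampling argument (Pisier, 1981) then shortens the representation.

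**Theorem 1** *Let $\kappa<\infty$. For every $V$ and every $r\ge1$,*

$$g_r\ge\frac{r}{r+\kappa-1}\,g_\infty,\qquad\text{and hence}\qquad f_\infty\le f_r\le f_\infty+\frac\kappa r\|V\|_F^2. \tag{5}$$

*Moreover, $K_\infty$ and $f_\infty$ do not depend on $s_w^{\min}$ and $s_h^{\min}$.*

**Proof** Let $X=\sum_ja_jA_j$ minimize $f$ over $K_\infty$, where the $A_j$ are atoms, and put $a=\sum_ja_j>0$. By (1), each atom satisfies $e^\top A_je\ge\sqrt{mn/\kappa}$. On the other hand, $e^\top Xe\le\sqrt{mn}\,\|X\|_F$. Therefore

$$a\le\sqrt\kappa\,\|X\|_F. \tag{6}$$

Draw $r$ indices $j_1,\dots,j_r$ independently with probabilities $a_j/a$, and let $Y=\frac ar\sum_tA_{j_t}\in K_r$. Then $\mathbb EY=X$, and by (4) and (6),

$$\mathbb E\|Y\|_F^2=\|X\|_F^2+\frac{a^2-\|X\|_F^2}{r}\le\frac{g_\infty}{\theta},\qquad\theta:=\frac r{r+\kappa-1}.$$

Using (4) again,

$$\mathbb E f(\theta Y)=\|V\|_F^2-2\theta g_\infty+\theta^2\,\mathbb E\|Y\|_F^2\le\|V\|_F^2-\theta g_\infty .$$

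Some outcome is at least as good as the mean, which proves (5).

For the last claim, let $c=c_{m,s_w^{\max}}\ge1$ and consider the compact convex set

$$\{w\ge0\mid e^\top w=1,\ \|w\|_2\le1/c\}.$$

An extreme point with $\|w\|_2<1/c$ would be a vertex of the simplex, and these vertices have norm one. So all extreme points have sparseness exactly $s_w^{\max}$. Every $w\ge0$ with $\operatorname{sp}(w)\le s_w^{\max}$ is thus a non-negative combination of members of $U_w$, whatever $s_w^{\min}$ is. The same holds for $U_h$, and the claim follows by bilinearity. ■

**Remark 2** *The factor in (5) is asymptotically sharp for $r\ll\kappa$. Take $V=ee^\top$ and equality constraints with levels $s_w,s_h$. Then $g_\infty=mn$, while (3) and (4) give $g_r\le r\,c_{m,s_w}^2c_{n,s_h}^2$. So $g_r/g_\infty\le(1+o(1))\,r/\kappa$ as $m,n\to\infty$. The range $r\ge\kappa$ is treated in Theorem 13.*

## 4. Algorithms

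Theorem 1 reduces (2) to a problem with a bounded number $\rho$ of terms. That problem still has $\rho(m+n)$ variables and $2\rho$ reverse-convex constraints. In this section we solve it globally. Section 4.1 shows how to remove small constraint violations. Section 4.2 expresses the objective through a bounded number of inner products, whose possible values are enumerated in Section 4.3. Section 4.4 gives a simpler method for large $r$.

### 4.1 Restoring Feasibility

The following estimate is uniform in the dimension and in the sparseness level.

**Lemma 3** *Let $u\in\mathbb R^m_+$ be a unit vector, $b=\|u\|_1$, and $c\in[1,\sqrt m]$. In $O(m)$ operations one can find a unit vector $u'\ge0$ with*

$$\|u'\|_1=c,\qquad\langle u,u'\rangle\ge\min\{b/c,\ c/b\}.$$

**Proof** Assume $c\neq b$. If $c>b$, let $z=e/\sqrt m$. If $c<b$, let $z=e_i$, where $u_i$ is a largest entry of $u$. Along the spherical arc from $u$ to $z$, all vectors are non-negative, and the $\ell_1$-norm passes from $b$ to $\sqrt m$ or to $1$, respectively. Let $u'$ be a point of the arc where it equals $c$. This point is found by solving a quadratic equation. Let $\phi$ be the angle between $u$ and $u'$.

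If $c>b$, let $\psi$ be the angle between $u'$ and $z$. Then

$$b=\sqrt m\cos(\phi+\psi)\le\sqrt m\cos\phi\cos\psi=c\cos\phi .$$

If $c<b$, write $u'=\cos\phi\,u+\sin\phi\,y$, where $y$ is a positive multiple of $e_i-u_iu$. Since $1=\|u\|_2^2\le u_ib$, we have $e^\top y\le0$. Hence $c=e^\top u'\le b\cos\phi$. ■

### 4.2 Reduction to Inner Products

Let $\varepsilon\in(0,1]$ and $k=\rho+\lceil64\rho/\varepsilon^2\rceil$. Let $V_k=\sum_{l\le k}\sigma_lp_lq_l^\top$ be a truncated SVD of $V$. If $V$ has fewer than $k$ singular values, then $V_k=V$ and the sums below have fewer terms. Define

$$\tilde f(X):=\|V-V_k\|_F^2+\|V_k-X\|_F^2 .$$

The next lemma is a variant of the truncation arguments of Feldman et al. (2013) and Cohen et al. (2015).

**Lemma 4** *If $\operatorname{rank}X\le\rho$, then $|f(X)-\tilde f(X)|\le\frac\varepsilon4\tilde f(X)$.*

**Proof** Let $R=V-V_k$, which we may assume to be non-zero. Then $f(X)-\tilde f(X)=-2\langle R,X\rangle$. With $P=(p_1,\dots,p_k)$ and $Q=(q_1,\dots,q_k)$, put

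$$X'=(I-PP^\top)X(I-QQ^\top)=(I-PP^\top)(X-V_k)(I-QQ^\top).$$

This matrix has rank at most $\rho$, and $\|X'\|_F\le\|V_k-X\|_F$. Thus

$$|\langle R,X\rangle|=|\langle R,X'\rangle|\le\sigma_{k+1}\sqrt\rho\,\|V_k-X\|_F .$$

The Eckart–Young theorem gives $\|V_k-X\|_F^2\ge(k-\rho)\sigma_{k+1}^2$. Together these yield $|\langle R,X\rangle|\le\frac\varepsilon8\|V_k-X\|_F^2$. ■

For $X=\sum_{j\le\rho}a_ju_jv_j^\top$ we have

$$\tilde f(X)=\|V\|_F^2-2\sum_{j,l}a_j\sigma_l\langle u_j,p_l\rangle\langle v_j,q_l\rangle+\sum_{j,j'}a_ja_{j'}\langle u_j,u_{j'}\rangle\langle v_j,v_{j'}\rangle. \tag{7}$$

The vectors $u_j$ enter only through the numbers $\langle u_j,p_l\rangle$ and $\langle u_j,u_{j'}\rangle$, and likewise for the $v_j$. The two factors can therefore be enumerated separately.

### 4.3 Global Optimization by Merging Profiles

The inner products in (7), and the norms in the constraints, are determined by sums over the rows of a factor. We build these sums by dynamic programming and keep only one of any group of nearly equal states, as in Ibarra and Kim (1975). Merging along a balanced tree keeps the number of states polylogarithmic in the dimension. No convexity is needed.

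#### 4.3.1 The Profile-Merging Algorithm

Let $0<\eta\le1/20$. We describe the construction of a list $\mathcal L_w\subset U_w^\rho$. The list $\mathcal L_h\subset U_h^\rho$ is built in the same way from $q_1,\dots,q_k$.

- **Initialization.** Let $\Gamma$ consist of $0$ and all numbers $(1+\eta)^{-t}\ge\eta/m$, $t=0,1,\dots$. For $x\in[0,1]^m$, let $\bar x$ be obtained by rounding each entry down to $\Gamma$. Let $F$ be the matrix whose columns are $e$ and the rounded vectors $\overline{p_l^+},\overline{p_l^-}$, $l\le k$. For a set $I$ of rows and $A\in\Gamma^{I\times\rho}$, define the *profile*
$$\pi(A):=A^\top(A,\ F_I),$$
where $F_I$ consists of the rows of $F$ in $I$. Put $D=\lceil\log_2m\rceil$ and $\zeta=\eta/(2D)$. Two profiles are *equivalent* if, in every position, both entries are zero or both lie in the same interval $[(1+\zeta)^t,(1+\zeta)^{t+1})$, $t\in\mathbb Z$.

- **Merging.** Arrange the rows as the leaves of a binary tree of height $D$. Each leaf stores all of $\Gamma^{1\times\rho}$. An inner node stacks every matrix stored at its first child on every matrix stored at its second child. It keeps one result from each equivalence class that occurs. A stored matrix is represented by its profile and two pointers.

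- **Repair.** At the root, discard matrices with a zero column and scale all other columns to unit length. Apply Lemma 3 to each column, taking for $c$ the point of $[c_{m,s_w^{\max}},c_{m,s_w^{\min}}]$ nearest to its $\ell_1$-norm. The resulting tuples form $\mathcal L_w$.

The complete method is given in Alg. 4.1, where $C$ is the constant of Lemma 5.

---

**Algorithm 4.1** Profile merging.

1. $\rho\leftarrow\min\{r,\lceil4\kappa/\delta\rceil\}$, $\ k\leftarrow\rho+\lceil64\rho/\varepsilon^2\rceil$, $\ \eta\leftarrow(\delta/(24Ck))^2$
2. compute $V_k$
3. build $\mathcal L_w$ and $\mathcal L_h$, and store with each tuple its inner products in (7)
4. for every pair in $\mathcal L_w\times\mathcal L_h$, minimize (7) over $a\in\mathbb R^\rho_+$
5. return the matrix $\hat X$ with the smallest value of $\tilde f$

---

#### 4.3.2 Approximation Properties

**Lemma 5** *There is an absolute constant $C\ge1$ with the following property. For every $(u_1,\dots,u_\rho)\in U_w^\rho$, some $(\tilde u_1,\dots,\tilde u_\rho)\in\mathcal L_w$ satisfies*

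$$|\langle\tilde u_j,\tilde u_{j'}\rangle-\langle u_j,u_{j'}\rangle|\le C\sqrt\eta,\qquad|\langle\tilde u_j-u_j,p_l\rangle|\le C\sqrt\eta$$

*for all $j,j',l$. The list has at most $S=(\log(2m)/\eta)^{O(\rho k)}$ members and is built in $m\,S^{O(1)}$ operations.*

**Proof** A profile has $O(\rho k)$ entries, each of which is zero or lies in $[(\eta/m)^2,m]$. The number of equivalence classes is therefore $O(\log(m/\eta)/\zeta)^{O(\rho k)}$. A leaf stores $O(\log(m/\eta)/\eta)^\rho$ rows, and the tree has fewer than $2m$ nodes. This gives the bounds on size and cost.

Profiles are non-negative and add under stacking. By induction on the height $h$ of a node with row set $I$, for every $A\in\Gamma^{I\times\rho}$ the node stores a matrix $\hat A$ with

$$(1+\zeta)^{-h}\pi(A)\le\pi(\hat A)\le(1+\zeta)^h\pi(A).$$

At the root, the factor is at most $(1+\zeta)^D\le\exp(\eta/2)\le1+\eta$.

Rounding satisfies $0\le x_i-\bar x_i\le\eta x_i+2\eta/m$. For $x\ge0$ with $\|x\|_2\le1$, this implies

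$$\|x-\bar x\|_2\le3\eta,\qquad\|x-\bar x\|_1\le\eta\|x\|_1+2\eta. \tag{8}$$

Take $A=(\bar u_1,\dots,\bar u_\rho)$, and let $\hat u_1,\dots,\hat u_\rho$ be the columns of its representative at the root. The profile entries $\langle\bar u_j,\bar u_{j'}\rangle$ and $\langle\bar u_j,\overline{p_l^\pm}\rangle$ are at most one, so passing to the representative changes each by at most $\eta$. With (8) and $\|u_j\|_1\ge1$ we obtain

$$|\langle\hat u_j,\hat u_{j'}\rangle-\langle u_j,u_{j'}\rangle|\le7\eta,\qquad\langle\hat u_j-u_j,p_l\rangle=O(\eta),\qquad\frac{\|\hat u_j\|_1}{\|u_j\|_1}=1+O(\eta),$$

with absolute constants. In particular $|\,\|\hat u_j\|_2^2-1|\le7\eta<1/2$. So no column vanishes, and normalization moves each column by $O(\eta)$.

The normalized column has $\ell_1$-norm $b=(1+O(\eta))\|u_j\|_1$. Since $u_j\in U_w$, the target $c$ lies between $b$ and $\|u_j\|_1$. By Lemma 3, the repair moves the column by at most $\sqrt{2-2\min\{b/c,c/b\}}=O(\sqrt\eta)$. ■

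**Theorem 6** *For arbitrary $V$, $r$ and sparseness bounds, and for $\varepsilon,\delta\in(0,1]$, Alg. 4.1 returns $\hat X\in K_r$ with*

$$f(\hat X)\le(1+\varepsilon)f_r+\delta\|V\|_F^2 .$$

*With $\rho=\min\{r,\lceil4\kappa/\delta\rceil\}$, it uses one SVD of $V$ and*

$$(m+n)\left(\frac{\rho\log_2(m+n)}{\varepsilon\delta}\right)^{O(\rho^2/\varepsilon^2)} \tag{9}$$

*further operations.*

**Proof** By construction, $\hat X\in K_\rho\subseteq K_r$. Scale so that $\|V\|_F=1$, and let $X^*=\sum_ja_ju_jv_j^\top$ minimize $f$ over $K_\rho$. By (3) and (4), $\sum_ja_j\le\sqrt\rho$. Also $\sum_l\sigma_l\le\sqrt k$.

Keep the $a_j$, and replace $(u_j)$ and $(v_j)$ by the tuples from Lemma 5. Each product of two inner products in (7) changes by at most $2C\sqrt\eta$. Hence $\tilde f$ changes by at most

$$2C\sqrt\eta\,(2\sqrt{\rho k}+\rho)\le6Ck\sqrt\eta=\delta/4 .$$

It follows that $\tilde f(\hat X)\le\tilde f(X^*)+\delta/4$. Applying Lemma 4 to both matrices,

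$$f(\hat X)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,f_\rho+\frac{5\delta}{16}\le(1+\varepsilon)f_\rho+\frac\delta2 .$$

Either $\rho=r$, or Theorem 1 gives $f_\rho\le f_\infty+\delta/4\le f_r+\delta/4$. In both cases the error bound follows.

Each minimization in step 4 is a convex quadratic program in $\rho$ variables. It can be solved by trying all $2^\rho$ supports, at a cost independent of $m$ and $n$. The count (9) now follows from Lemma 5. ■

Running the algorithm with both accuracy parameters equal to $\delta/2$ yields a $\delta$-optimal solution. For fixed $\kappa<\infty$ and $\delta$, the count (9) is $(m+n)\operatorname{polylog}(m+n)$, uniformly in $r$. Since $(\ln x)^t\le t^tx$ for $x,t\ge1$, it is also at most

$$(m+n)^2\,(2\kappa/\delta)^{O(\kappa^2/\delta^4)}. \tag{10}$$

**Remark 7** *For rational input, fixed intervals of positive length with $\kappa<\infty$, and fixed $\delta$, the method runs in polynomial time on a Turing machine. Singular values, singular vectors, inner products and coefficients enter the objective only through the polynomial (7), on a bounded set. Computing them to polynomially many bits therefore costs an arbitrarily small part of $\delta$. The only exact requirement is feasibility, which is invariant under scaling. To meet it with rational vectors, aim in Lemma 3 at a value $c$ slightly inside the admissible interval and round the result.*

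### 4.4 Sequential Cone Programming Above the Saturation Rank

Heiler and Schnörr (2006, Section 6.3) also experimented with sampling the sparsity cones. For large $r$, sampling in the leading singular subspace of the residual leads to a global method, with a number of samples independent of $m$, $n$ and $r$. The outer iteration is that of Frank and Wolfe (1956) with an approximate linear step (Jaggi, 2013).

**Proposition 8** *Let $\kappa<\infty$, $\delta\in(0,1]$ and $r\ge\lceil16\kappa/\delta\rceil$. A $\delta$-optimal solution can be found with $\lceil16\kappa/\delta\rceil$ SVDs and $(2\kappa/\delta)^{O(\kappa/\delta^2)}$ second order cone programs, each in $m$ or $n$ variables.*

**Proof** A linear function $\langle z,u\rangle$ can be maximized over $U_w$ by one cone program. Relax $\|u\|_2=1$ to $\|u\|_2\le1$ and solve. Then move the solution $u$ toward $(e^\top u)e_i$, where $z_i$ is a largest entry of $z$. This preserves the $\ell_1$-norm and does not decrease the objective. Since $e^\top u\ge1$, it reaches a vector of unit length. The same applies to $U_h$.

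Next let $\|R\|_F\le1$ and $\tau=\delta/(4\sqrt\kappa)$. We maximize $u^\top Rv$ over all atoms up to an error $\tau$. Let $P\Sigma Q^\top$ be the SVD of $R$ truncated to at most $\lceil16/\tau^2\rceil$ terms, so that the remainder has spectral norm at most $\tau/4$. Let $y$ run through a grid that comes within $\tau/4$ of every point of the unit ball of that dimension. A grid with $(2\kappa/\delta)^{O(\kappa/\delta^2)}$ points suffices. For each $y$, maximize $u^\top P\Sigma y$ over $U_w$, and then $u^\top Rv$ over $v\in U_h$. If $(u^*,v^*)$ is optimal and $\|y-Q^\top v^*\|_2\le\tau/4$, then $\|Rv^*-P\Sigma y\|_2\le\tau/2$. The pair found for this $y$ is therefore within $\tau$ of optimal.

Now scale so that $\|V\|_F=1$. Let $\mathcal D$ be the convex hull of $0$ and all atoms multiplied by $\sqrt\kappa$. By (4) and (6), it contains the minimizer $X^*$ of $f$ over $K_\infty$. Its members are non-negative, so its squared diameter is at most $2\kappa$.

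Start with $X_0=0$. Given $X_t$, put $R=V-X_t$. The procedure above yields a matrix $Y$, either zero or $\sqrt\kappa$ times an atom, that maximizes $\langle R,\cdot\rangle$ over $\mathcal D$ up to $\delta/4$. Let $X_{t+1}$ minimize $f$ on the segment from $X_t$ to $Y$. Then $f$ never increases, so $\|R\|_F\le1$ throughout.

Put $d_t=f(X_t)-f_\infty-\delta/2\le1$. Convexity gives

$$d_t\le2\langle R,X^*-X_t\rangle-\delta/2\le2\langle R,Y-X_t\rangle .$$

Hence $d_{t+1}\le d_t-\gamma d_t+2\kappa\gamma^2$ for all $\gamma\in[0,1]$. While $d_t>0$, the choice $\gamma=d_t/(4\kappa)$ yields $d_{t+1}\le d_t-d_t^2/(8\kappa)$, and so $d_t\le8\kappa/t$. For $t=\lceil16\kappa/\delta\rceil$, the matrix $X_t\in K_t\subseteq K_r$ satisfies $f(X_t)\le f_\infty+\delta$. ■

## 5. Lower Bounds

In this section we show that both max-sparsity constraints are needed and that the dependence on $\kappa/\delta$ cannot be avoided. We first construct hard binary matrices without regard to the constraints. We then embed them into (2) by a linear map that makes every non-zero, non-negative vector feasible.

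### 5.1 A Gap Problem for Binary Matrices

A *rectangle* of a binary matrix is an all-ones submatrix. A matrix $B\in\{0,1\}^{N\times N}$ is *$\Delta$-bounded* if each row and column has at most $\Delta$ ones, where $\Delta\ge1$. For such matrices, an approximate factorization can be rounded to a cover by rectangles.

**Lemma 9** *Let $\gamma\in(0,1]$, $\tau=\gamma/(14\Delta^2)$ and $\alpha=\tau^5$. Let $B$ be $\Delta$-bounded and $r\le N$. If $X=\sum_{j=1}^rw_jh_j^\top$ with $w_j,h_j\ge0$ satisfies $\|B-X\|_F^2\le\alpha N$, then at most $r+\gamma N$ rectangles cover the ones of $B$.*

**Proof** Scale so that $\|w_j\|_2=\|h_j\|_2=\sqrt{a_j}$. As in (3), $\sum_ja_j^2\le\|X\|_F^2\le4\Delta N$. Hölder's inequality gives $\sum_j\sqrt{a_j}\le2\sqrt\Delta\,N$. Let $E_j$ be the sum of the squared entries of $w_jh_j^\top$ at the zeros of $B$. By non-negativity, $\sum_jE_j\le\alpha N$.

Consider the product sets

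$$R_j=\{i\mid w_j(i)\ge\tau\}\times\{i'\mid h_j(i')\ge\tau\}.$$

The set $R_j$ contains at most $E_j/\tau^4$ zeros of $B$. Deleting from it every row in which it contains a zero leaves a rectangle. Over all $j$, these deletions remove at most $\Delta\alpha N/\tau^4=\Delta\tau N$ ones.

It remains to count the set $Z$ of ones that lie in no $R_j$. Let $w_j'$ and $h_j'$ arise from $w_j$ and $h_j$ by replacing all entries of size at least $\tau$ by zero. On $Z$ we have $w_jh_j^\top\le w_j'h_j^\top+w_jh_j'^\top$. Splitting the entries of $w_j'h_j^\top$ according to the zeros and ones of $B$ gives

$$\|w_j'\|_2^2\|h_j\|_2^2\le E_j+\Delta\tau^2a_j,$$

and the same bound holds for $\|w_j\|_2^2\|h_j'\|_2^2$. Since $\|B\|_2\le\Delta$,

$$\sum_{z\in Z}X_z\le\sum_j\big(w_j'^\top Bh_j+w_j^\top Bh_j'\big)\le2\Delta\sum_j\big(\sqrt{E_j}+\tau\sqrt{\Delta a_j}\big)\le2\Delta(\sqrt\alpha+2\Delta\tau)N .$$

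Summing the inequality $1\le2X_z+(1-X_z)^2$ over $Z$ yields

$$|Z|\le(4\Delta\sqrt\alpha+8\Delta^2\tau+\alpha)N\le13\Delta^2\tau N .$$

So at most $14\Delta^2\tau N=\gamma N$ ones remain uncovered. We cover these by single entries. ■

We use the following known result. There are constants $d$ and $\gamma_0\in(0,1]$ such that, given a graph $G$ with $L$ edges and maximum degree at most $d$, and an integer $t\le L$, it is NP-hard to distinguish

$$\operatorname{vc}(G)\le t\qquad\text{from}\qquad\operatorname{vc}(G)>t+\gamma_0L, \tag{11}$$

where $\operatorname{vc}$ is the minimum size of a vertex cover (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). After decreasing $\gamma_0$, we may assume that $G$ is triangle-free, because subdividing an edge twice raises $\operatorname{vc}$ by exactly one.

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that, for some $\gamma'>0$, satisfiable 3-CNF formulas with $L$ clauses cannot be distinguished in time $2^{o(L)}$ from formulas in which every assignment violates at least $\gamma'L$ clauses. The reductions of Papadimitriou and Yannakakis have linear size. Under Gap-ETH, therefore, (11) cannot be decided in time $2^{o(L)}$.

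**Proposition 10** *There are constants $\Delta$ and $\alpha>0$ such that, given a $\Delta$-bounded $N\times N$ matrix $B$ and $r\le N$, it is NP-hard to distinguish the following cases.*

*(Y) $B$ is a sum of at most $r$ non-negative rank-one matrices.*

*(N) Every such sum $X$ has $\|B-X\|_F^2>\alpha N$.*

*Under Gap-ETH, the cases cannot be distinguished in time $2^{o(N)}$.*

**Proof** We apply the construction of Shitov (2017), which is related to that of Jiang and Ravikumar (1993), to an instance of (11). Rows and columns of $B$ share one index set. It contains the edges of $G$, and four auxiliary indices for each of the $\ell\le2dL$ ordered pairs $(x,y)$ of distinct edges with a common vertex. Set $B_{xx}=1$ for every edge $x$. For each pair $(x,y)$, the submatrix with rows $x$ and the four auxiliary indices, and with columns $y$ and the same four indices, is

$$\begin{pmatrix}1&1&1&1&1\\1&1&1&0&0\\0&0&1&1&0\\0&0&0&1&1\\0&1&0&0&1\end{pmatrix}.$$

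All other entries are zero. Then $N=L+4\ell\le(1+8d)L$, and $B$ is $\Delta$-bounded with $\Delta=10d+1$. Put $r=t+4\ell\le N$.

Suppose $\operatorname{vc}(G)\le t$. Assign each edge to one of its endpoints in the cover. For each cover vertex, take the all-ones block on the edges assigned to it. These terms account for all entries $(x,x)$ and for some entries $(x,y)$. In the displayed submatrix, the first row that remains is $(1,1,1,1,1)$ or $(0,1,1,1,1)$. The former is the sum of the first and third auxiliary rows, and the latter is the sum of the second and fourth. So four further terms per pair suffice, and (Y) holds.

Suppose $\operatorname{vc}(G)>t+\gamma_0L$. Two diagonal entries $(i,i)$ and $(i',i')$ lie in a common rectangle only if $B_{ii'}=B_{i'i}=1$. For an auxiliary index $i$ of the pair $(x,y)$ and $i'\ne i$, this never happens:

- if $i'$ belongs to the same pair, it is excluded by the displayed matrix;
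- if $i'$ belongs to another pair, both entries vanish;
- if $i'$ is an edge, it would require both $i'=x$ and $i'=y$.

The auxiliary diagonal entries thus need $4\ell$ rectangles of their own. The edges whose diagonal entries lie in one rectangle are pairwise adjacent, and so share a vertex because $G$ is triangle-free. Every cover therefore has at least $4\ell+\operatorname{vc}(G)>r+\gamma N$ rectangles, where $\gamma=\gamma_0/(1+8d)$. By Lemma 9, (N) holds. ■

### 5.2 Embedding into the Sparsity Cones

For $\lambda>0$ and $M\ge N+N^2$, define the non-negative linear map $T:\mathbb R^N\to\mathbb R^M$ by

$$Tx=\Big(x,\ \underbrace{\tfrac\lambda Ne^\top x,\dots,\tfrac\lambda Ne^\top x}_{N^2\text{ entries}},\ 0,\dots,0\Big).$$

We call $T$ *admissible* for an interval if $\operatorname{sp}(Tx)$ lies in that interval for every non-zero $x\ge0$.

**Lemma 11** *(i) For a fixed interval $[s^{\min},s^{\max}]$ of positive length, there is a constant integer $\lambda$ such that, for all large $N$, the map $T$ is admissible for a suitable $M=O(N^2)$.*

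*(ii) For the interval $[0,1-\beta]$ with $0<\beta\le1/4$ and $N\ge1/\beta$, the choice $\lambda=4\beta$, $M=2N^2$ is admissible.*

**Proof** For $x\ge0$ with $e^\top x=1$, we have

$$\|Tx\|_1=1+\lambda N,\qquad\lambda\le\|Tx\|_2\le\sqrt{1+\lambda^2}.$$

For (i), let $1-\beta$ be the midpoint of the interval and $M=\lceil N^2/\beta^2\rceil$. As $N\to\infty$, uniformly in $x$,

$$1-\beta-o(1)\le\operatorname{sp}(Tx)\le1-\frac{\beta\lambda}{\sqrt{1+\lambda^2}}+o(1).$$

A sufficiently large $\lambda$ proves the claim. For (ii), we have $\lambda\le1$ and $\beta\sqrt M\ge1$, so

$$\frac{\|Tx\|_1}{\|Tx\|_2}\ge\frac{\lambda N}{\sqrt2}=2\beta\sqrt M\ge\beta\sqrt M+1\ge c_{M,1-\beta}.\qquad■$$

Let $T_w$ and $T_h$ be admissible for the two intervals in (2), with parameters $\lambda_w$ and $\lambda_h$. For a $\Delta$-bounded matrix $B$, put

$$V=T_wBT_h^\top. \tag{12}$$

A decomposition $B=\sum_jw_jh_j^\top$ gives the feasible decomposition $V=\sum_j(T_ww_j)(T_hh_j)^\top$. Conversely, $B$ is the leading block of $V$, so every non-negative approximation of $V$ restricts to one of $B$ with no larger error. Hence

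$$\text{(Y)}\ \Rightarrow\ f_r=0,\qquad\text{(N)}\ \Rightarrow\ f_r>\alpha N. \tag{13}$$

Adding up the four blocks of $V$ gives

$$\begin{aligned}\|V\|_F^2&=\|B\|_F^2+\lambda_w^2\|B^\top e\|_2^2+\lambda_h^2\|Be\|_2^2+\lambda_w^2\lambda_h^2(e^\top Be)^2\\&\le\Delta^2N\,(1+\lambda_w^2+\lambda_h^2+\lambda_w^2\lambda_h^2N).\end{aligned}\tag{14}$$

The last term arises only when both factors are embedded. It shrinks the relative gap in (13) from a constant to order $1/N$, and this separates the two cases of the next theorem.

### 5.3 The Dichotomy

**Theorem 12** *Fix rational bounds with $s_w^{\min}<s_w^{\max}$ and $s_h^{\min}<s_h^{\max}$, and let $V$ and $r$ be the input.*

*(a) If $s_w^{\max}<1$ and $s_h^{\max}<1$, problem (2) has an additive approximation scheme.*

*(b) If $s_w^{\max}=1$ or $s_h^{\max}=1$, there is $\delta_0>0$ such that distinguishing $f_r=0$ from $f_r>\delta_0\|V\|_F^2$ is NP-hard. So no such scheme exists unless P = NP.*

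*(c) In both cases, unless P = NP, no polynomial-time algorithm achieves a purely multiplicative guarantee, and no additive scheme is polynomial in $1/\delta$.*

**Proof** Part (a) is Theorem 6 with Remark 7.

For (b), assume by symmetry that $s_h^{\max}=1$. Take $B$ from Proposition 10 and $T_w$ from Lemma 11(i), and let $T_h$ be the identity. In case (Y), the vector $h_j$ of each non-zero term has at most $\Delta$ non-zero entries, because $B$ is $\Delta$-bounded. Thus $\|h_j\|_1/\|h_j\|_2\le\sqrt\Delta$. This is at most $c_{N,s_h^{\min}}$ for large $N$, since $s_h^{\min}<1$. So $h_j$ is feasible and (13) still holds. Now (14) applies with $\lambda_h=0$, and we may take

$$\delta_0=\frac{\alpha}{\Delta^2(1+\lambda_w^2)} .$$

For (c), take both maps from Lemma 11(i). By (13) and (14), it is NP-hard to distinguish $f_r=0$ from $f_r=\Omega(\|V\|_F^2/N)$. Either kind of algorithm would distinguish these cases in polynomial time. ■

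### 5.4 The Role of $\kappa/\delta$

**Theorem 13** *Consider (2) with $s_w^{\min}=s_h^{\min}=0$ and $s_w^{\max},s_h^{\max}\in[3/4,1)$.*

*(a) For all such bounds and every $r\ge\kappa$, there is a matrix $V$ with*

$$f_{2r}=f_\infty=0\qquad\text{and}\qquad f_r\ge\frac{\kappa}{1036\,r}\|V\|_F^2 .$$

*(b) Under Gap-ETH, no algorithm finds $\delta$-optimal solutions in time $2^{o(\kappa/\delta)}$ times a polynomial in the input length. This holds for fixed rational bounds as $\delta\to0$, and for every sufficiently small fixed $\delta$ as $\kappa\to\infty$.*

**Proof** Let $N\ge\kappa$. Then Lemma 11(ii) applies to both intervals, with $\lambda_w,\lambda_h\le1$ and $\lambda_w^2\lambda_h^2=256/\kappa$. By (14), the matrix (12) satisfies

$$\|V\|_F^2\le259\,\Delta^2N^2/\kappa. \tag{15}$$

For (a), let $N=2r$ and let $B$ be the identity matrix, so that $\Delta=1$. Then $f_{2r}=0$. The Eckart–Young theorem, applied to the leading block, gives $f_r\ge r$. The claim follows from (15).

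For (b), take $B$ from Proposition 10. By (13) and (15), a $\delta$-optimal solution distinguishes (Y) from (N) whenever

$$\delta\le\frac{\alpha\kappa}{259\,\Delta^2N}. \tag{16}$$

For fixed bounds, choose $\delta$ with equality in (16). For fixed $\delta$, put $\kappa_0=259\Delta^2N\delta/\alpha$, which is at most $N/4$ if $\delta$ is small. For large $N$, choose $s_w^{\max}=3/4$ and $s_h^{\max}=1-2^{-i}$ with $i\ge2$ such that $\kappa_0\le\kappa\le4\kappa_0$. In both cases $\kappa\le N$ for large $N$, condition (16) holds, and $\kappa/\delta=O(N)$. The assumed algorithm would thus contradict Proposition 10. ■

## 6. Conclusion

For fixed intervals of positive length, the two upper bounds on sparseness decide whether sparsity-constrained NMF of unbounded rank has an additive approximation scheme, assuming P ≠ NP. The reverse-convex lower bounds, which cause the difficulty for local methods, do not affect this classification. When both upper bounds are smaller than one, the model has an effective rank of at most $\lceil\kappa/\delta\rceil$ at accuracy $\delta$, and its global optimum can be approximated at a cost independent of the nominal rank. The same fact limits the model: basis functions beyond that number cannot reduce the squared error by more than $\delta\|V\|_F^2$.

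We have not determined the exact exponent of the running time. Theorem 13 excludes exponents of order $o(\kappa/\delta)$ under Gap-ETH. Up to logarithmic factors, (10) achieves $\kappa^2/\delta^4$, and Proposition 8 achieves $\kappa/\delta^2$ for large $r$.
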